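# Provable Hallucination Control under the Log-Loss by No-Regret Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can fit its data well and still produce invalid outputs. Hanneke et al. (2018) showed that feedback from a validity checker can repair this when the loss is bounded. For the log-loss, on which generative models are actually trained, guarantees have been known only when the model class contains the true distribution. We remove that assumption, and we also let an adaptive adversary choose the prompts, the data and the notion of validity. Our method adapts a no-regret reduction from reset-free reinforcement learning. Over $T$ rounds, we compete with the best of $N$ models whose invalidity is at most $\tau$ on every prompt. The log-loss regret is $\tilde O(\log N)$, and the number of invalid outputs is $\tau T+\tilde O(\sqrt{\tau T}+\log N)$, however large the response space. We prove nearly matching lower bounds. We also show that capping the loss makes the problem much harder: for $\tau=0$, the product of regret and invalid outputs must then grow linearly in $T$.

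## 1 Introduction

Generative models are trained to assign high likelihood to data. They are also expected to produce valid outputs, such as code that compiles or citations that exist. When the model class is misspecified, these goals conflict. The model with the best likelihood may put much of its mass on nonsense, and no amount of valid training data will reveal this.

A natural remedy is to show the learner's own outputs to a checker, such as a compiler or a human reviewer. This feedback is hard to use. Each verdict concerns one response out of an enormous set, and it may say nothing about most of the candidate models. Suppose each of $N$ models has an invalid response of its own. A learner that discards models as they are caught can then produce nearly $N$ invalid outputs. Discarding is also unsound when the best available model is itself sometimes wrong.

Hanneke et al. (2018) formalized this problem as *valid generative modeling* and solved it for i.i.d. data and bounded losses. Rittler and Chaudhuri (2024) gave evidence that the log-loss may make validity cheaper, and called for its further study. Their guarantee for the uncapped log-loss requires the data distribution to belong to the class. This leaves a basic question open: **in a misspecified class, can a learner match the log-loss of the best valid model while rarely producing invalid outputs, and at what cost?**

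We answer this question in a fully adversarial setting. Our starting point is the work of Nguyen and Cheng (2023) on reset-free reinforcement learning (RL). They showed that constrained problems with adaptively chosen initial states can be solved together by a two-player game, provided the problems share one solution. Here prompts take the place of initial states, and invalid outputs take the place of resets. Our primal player generates from a power mean of the models, which abstains where they disagree. Our dual player sets the price of invalidity by betting on the checker's verdicts. Together they achieve $\tilde O(\log N)$ regret with $\tau T+\tilde O(\sqrt{\tau T}+\log N)$ invalid outputs. Regret $\log N$ is unavoidable even without a validity constraint, so the constraint costs only logarithmic factors in regret.

## 2 Related Work

The closest work concerns i.i.d. data, with excess loss $\varepsilon_1$ and excess invalidity $\varepsilon_2$. For losses bounded by $M$, Hanneke et al. (2018) use $O(M^2\log N/(\varepsilon_1^2\varepsilon_2))$ validity queries when $\tau=0$. For $\tau>0$ and convex losses, they use $\tilde O(M^3\log^2N/(\varepsilon_1^3\varepsilon_2^3))$. They also show that efficient learners must be improper. We adopt their device of moving poorly supported mass to a known valid output. Rittler and Chaudhuri (2024) need no queries under the log-loss when the class is well specified. Their agnostic results assume a bounded loss and a validity function from a known VC class. Wu et al. (2024) study the limits of non-hallucinating learning from data alone.

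Another line of work asks a generator to produce correct outputs online (Kleinberg and Mullainathan, 2024; Li et al., 2026; Pour et al., 2026). It does not ask the generator to match the likelihood of a benchmark model. Trade-offs between errors and abstentions also arise in apple tasting (Helmbold et al., 2000) and online selective classification (Gangrade et al., 2021). Our lower bounds use similar constructions.

Our problem can also be viewed as a constrained adversarial contextual bandit (Sun et al., 2017). The usual importance-weighted analysis (Auer et al., 2002) pays a factor $\sqrt T$ and depends polynomially on the number of responses. We avoid both costs by allowing abstention. Neu and Zhivotovskiy (2020) showed that abstention gives fast rates in full-information classification.

Several ingredients have precedents. The power mean is the prediction of the aggregating algorithm (Vovk, 1990) with a small learning rate, before normalization. Vyas et al. (2023) and Kalai et al. (2025) combine generative models by keeping the mass on which they agree. Our dual player draws on exponentially growing multipliers (Sinha and Vaze, 2024), coin betting (Orabona and Pál, 2016), and the practice of setting aside part of a bettor's winnings (Dawid et al., 2011).

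We make three contributions.

1. We reduce valid generation with adaptive prompts to a two-player game. The reduction requires neither Slater's condition nor a bound on an optimal multiplier.
2. We give a primal player with polylogarithmic Lagrangian regret under adversarial bandit feedback. To our knowledge, this yields the first agnostic guarantee for valid generation under the log-loss. For i.i.d. data it uses $\tilde O(\log N/\varepsilon_2+\tau/\varepsilon_2^2)$ queries, with no polynomial dependence on $1/\varepsilon_1$.
3. We prove nearly matching lower bounds, remove all dependence on $T$ when $\tau=0$, and separate the log-loss from its capped version.

## 3 Preliminary

**Problem Setup and Notation.** Let $\mathcal Y$ be a countable set of responses. A *generator* is a function $p:\mathcal Y\to[0,1]$ with total mass at most one. The remaining mass goes to an always valid symbol $\bot$, meaning "I don't know". A *model* maps each prompt $x$ to a generator $q(\cdot\mid x)$. The learner is given models $q_1,\dots,q_N$ and a tolerance $\tau\in[0,1]$. We take $N\ge2$ and $T\ge6$.

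Each round $t=1,\dots,T$ has three steps.

1. An adversary, knowing the past, chooses a prompt $x_t$, a reference response $y_t\in\mathcal Y$, and an invalidity function $c_t:\mathcal Y\to[0,1]$.
2. The learner sees $x_t$, chooses a generator $p_t$, and outputs $\hat y_t\sim p_t$.
3. The learner observes $y_t$ and a flag $I_t\sim\mathrm{Bernoulli}(c_t(\hat y_t))$, where $c_t(\bot)=0$.

We write $q_{i,t}=q_i(\cdot\mid x_t)$ and $c_t(p)=\sum_y p(y)c_t(y)$. The symbol $\mathbb E_t$ denotes expectation given the past and $(x_t,y_t,c_t)$. Logarithms are natural unless a base is shown, and $\tilde O$ hides factors polylogarithmic in $T/\delta$, where $\delta$ is the failure probability.

**Objective.** For a nonincreasing loss $L$, let $r_t(i)=L(p_t(y_t))-L(q_{i,t}(y_t))$. Under the log-loss,
$$r_t(i)=\log\frac{q_{i,t}(y_t)}{p_t(y_t)},$$
with the convention $0/0=1$. The feasible models are
$$\mathcal Q_\tau=\{i:\ c_t(q_{i,t})\le\tau\text{ for all }t\le T\}.$$
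We seek to control both
$$\mathrm{Regret}(T)=\max_{i\in\mathcal Q_\tau}\sum_{t=1}^T r_t(i)
\qquad\text{and}\qquad
\mathrm{Invalid}(T)=\sum_{t=1}^T I_t .$$
A model with infinite total loss contributes $-\infty$ to the maximum. Abstention is not free, since it takes probability away from the reference responses.

**Assumption 3.1.** The set $\mathcal Q_\tau$ is nonempty.

This can always be arranged by adding the model that only abstains. We assume nothing about how well any model fits the data, and nothing about the structure of $c_t$.

## 4 A No-Regret Reduction for Valid Generation

We first view the problem as a sequence of constrained problems with a common comparator, and then turn this sequence into a game. The reduction applies to any loss. Complete proofs are in Appendix A.1.

### 4.1 Valid Generation as a Sequence of Constrained Problems

Round $t$ poses the problem
$$\min_p\ L(p(y_t))\quad\text{subject to}\quad c_t(p)\le\tau .$$
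These problems depend on the learner's past outputs. Nevertheless, every $i\in\mathcal Q_\tau$ satisfies
$$\lambda\,\big(c_t(q_{i,t})-\tau\big)\le0\qquad\text{for all }t\text{ and all }\lambda\ge0. \tag{1}$$
Thus the comparator is never penalized, however the multipliers adapt to the history.

Nguyen and Cheng (2023) derive such a common comparator from their zero-reset constraint. They also obtain a common optimal multiplier, which their algorithm assumes to be bounded. For a finite model class, such a multiplier need not exist. We will use only (1), and let the dual player find the scale of the multiplier.

### 4.2 Reduction to a Two-Player Game

**Two-Player Game.** Before round $t$, the dual player announces a multiplier $\lambda_t$ and a ceiling $D_t$. These satisfy $0<\lambda_t\le D_t$, and the ceilings never decrease. The primal player then chooses $p_t$.

**Definition 4.1.** Fix a truncation level $G\ge1$ and a slack $\zeta\in[0,1]$. Let $\bar r_t(i)=\max\{r_t(i),-G\}$. The primal regret against model $i$, and the dual regret against the multiplier zero, are
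$$R_p(i)=\sum_{t=1}^T\Big[\bar r_t(i)+\lambda_t\big(c_t(p_t)-c_t(q_{i,t})-\zeta\big)\Big],$$
$$R_d=-\sum_{t=1}^T\lambda_t\big(c_t(p_t)-\tau-\zeta\big).$$
For $B_0,B_1\ge1$, a primal player is *$(B_0,B_1)$-good* if, against every dual player and adversary, with probability at least $1-\delta$,
$$R_p(i)\le B_0+B_1D_T\quad\text{for all }i.$$

By (1), every $i\in\mathcal Q_\tau$ satisfies
$$\sum_{t=1}^T\bar r_t(i)\le R_p(i)+R_d. \tag{2}$$

**The Dual Player.** Set
$$\sigma=\tau+\zeta,\qquad \iota=\log\frac T\delta,\qquad a=\min\Big\{1,\frac{\iota}{\sqrt{\sigma T}}\Big\},\qquad \gamma=\frac1{2\iota/a+8B_1},$$
with $a=1$ if $\sigma=0$. Start from $\lambda_1=D_1=\gamma$. After round $t$, compute
$$\lambda_t'=\lambda_t\,\frac{1+\gamma I_t}{1+\gamma(1+a)\sigma},\qquad
(\lambda_{t+1},D_{t+1})=\begin{cases}(\lambda_t',\,D_t)&\text{if }\lambda_t'\le D_t,\\ (\lambda_t'/2,\,2D_t)&\text{otherwise.}\end{cases} \tag{3}$$
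The multiplier behaves like the capital of a bettor who wagers that flags are too frequent. Each time the capital passes the ceiling, half of it is set aside.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and a $(B_0,B_1)$-good primal player faces the dual player (3). Let $\ell=\log((G+B_0)T/\delta)$. With probability at least $1-2\delta$,*
$$\mathrm{Regret}(T)\le\max_{i\in\mathcal Q_\tau}\sum_{t=1}^T\bar r_t(i)\le B_0+3,$$
$$\mathrm{Invalid}(T)\le\sigma T+O\Big(\ell\,\big(\sqrt{\sigma T}+\iota+B_1\big)\Big).$$

**Designing Algorithms by Reduction.** The theorem leaves an unconstrained task: minimize loss plus priced invalidity, where the price is announced in advance. The primal player never needs to decide which models are feasible.

### 4.3 Proof Sketches

The amounts set aside make the dual regret negative, in proportion to the final ceiling.

**Lemma 4.3.** *Let $D=D_{T+1}$. With probability at least $1-\delta$, we have $R_d\le3-2B_1D$. Moreover, on every trajectory,*
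$$\mathrm{Invalid}(T)\le(1+2a)\sigma T+\frac3\gamma\log\frac D\gamma .$$

Substituting the first bound into (2) gives $\sum_t\bar r_t(i)\le B_0+3-B_1D$, which bounds the regret. The left side is at least $-GT$, so the same inequality bounds $D$. The second part of the lemma then bounds the invalid outputs.

## 5 Valid Generation under the Log-Loss

We now construct a primal player with $\zeta=0$ and $B_0=B_1=\tilde O(\log N)$. Complete proofs for this section are in Appendix A.2.

### 5.1 Algorithm

---

**Algorithm 1** Primal-Dual Valid Generation with Adaptive Prompts

**Input:** models $q_1,\dots,q_N$, tolerance $\tau$, horizon $T$, failure probability $\delta$.

**Initialization:** Set $\beta=1/\log_{3/2}T$, $\;G=(\log T)/\beta$, $\;B=3\log(2NT/\delta)/\beta$ and $Z_0(i)=0$. Initialize the dual player with $\zeta=0$ and $B_1=B$.

For $t=1,\dots,T$:

1. Set $\eta_t=1/(1+D_t)$ and $\mu_t(i)\propto\exp(\eta_tZ_{t-1}(i))$.
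2. Observe $x_t$ and generate $\hat y_t$ from
$$p_t(y)=\Big(\sum_i\mu_t(i)\,q_{i,t}(y)^\beta\Big)^{1/\beta}.$$
3. Observe $y_t$ and $I_t$. If $I_t=0$, set $F_t(i)=1$. Otherwise set
$$F_t(i)=\Big(1-\beta+\beta\,\frac{q_{i,t}(\hat y_t)}{p_t(\hat y_t)}\Big)^{-1}.$$
4. Set $Z_t(i)=Z_{t-1}(i)+\beta\,\bar r_t(i)+\lambda_t\log F_t(i)$.
5. Update the dual player by (3).

---

The power mean is at most the mixture $\bar q_t=\sum_i\mu_t(i)q_{i,t}$, so $p_t$ is a generator. To sample from it, draw $y\sim\bar q_t$, keep it with probability $p_t(y)/\bar q_t(y)$, and abstain otherwise. A round therefore needs one sample and $O(N)$ probability evaluations. The algorithm never enumerates $\mathcal Y$.

The small exponent suppresses responses that lack broad support. If the models that support $y$ have total weight $w$, then $p_t(y)\le w^{1/\beta-1}\bar q_t(y)$. A flag is therefore likely to count against a large share of the weight.

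### 5.2 Analysis

**Theorem 5.1.** *Under Assumption 3.1 and the log-loss, Algorithm 1 satisfies, with probability at least $1-2\delta$,*
$$\mathrm{Regret}(T)=O\Big(\log T\,\log\frac{NT}\delta\Big),$$
$$\mathrm{Invalid}(T)\le\tau T+O\Big(\Big(\sqrt{\tau T}+\log T\,\log\frac{NT}\delta\Big)\log\frac T\delta\Big).$$

**Proof Sketch of Theorem 5.1.** The update has no variance term, for two reasons. First, $1/F_t(i)$ is affine in the importance weight, so its conditional mean is exactly $1+\beta(c_t(q_{i,t})-c_t(p_t))$. Second, the following inequality keeps the average of $F_t(i)$ over the models from much exceeding one.

**Lemma 5.2.** *For $0<\beta\le1/4$ and $\rho\ge0$,*
$$\rho^\beta+\frac1{1-\beta+\beta\rho}\le2+(2/3)^{1/\beta}\rho .$$

We apply it with $\rho=q_{i,t}(y)/p_t(y)$. By the definition of $p_t$, the $\mu_t$-average of $\rho^\beta$ is one. Hence neither a reference response nor a flag can increase the total weight appreciably in expectation.

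**Lemma 5.3.** *The primal player in steps 1–4 is $(B,B)$-good with $\zeta=0$.*

Theorem 5.1 now follows from Theorem 4.2.

**The I.I.D. Problem.** In the setting of Hanneke et al. (2018), there are no prompts. The learner draws samples from an unknown $P$ and queries a fixed invalidity function $c$. Let $\mathrm{Loss}(p)=\mathbb E_{y\sim P}\log(1/p(y))$.

**Corollary 5.4.** *Suppose some model has $c(q_i)\le\tau$, and let $\varepsilon_1,\varepsilon_2\in(0,1)$. There is an algorithm that, with probability at least $1-\delta$, uses*
$$m=\tilde O\Big(\frac{\log N}{\varepsilon_2}+\frac{\tau}{\varepsilon_2^2}\Big)\text{ queries}\qquad\text{and}\qquad\tilde O\Big(\frac{\log N}{\varepsilon_1^2}+m\Big)\text{ samples},$$
*and returns a generator $\hat p$ with*
$$\mathrm{Loss}(\hat p)\le\min_{i:\,c(q_i)\le\tau}\mathrm{Loss}(q_i)+\varepsilon_1,\qquad c(\hat p)\le\tau+\varepsilon_2 .$$
*Here $\tilde O$ hides factors polylogarithmic in $\log N/(\varepsilon_1\varepsilon_2\delta)$.*

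The corollary requires neither a well-specified class nor a lower bound on the model probabilities. If the training data are valid, any training point can serve as $\bot$.

**Lower Bounds.** Let $\mathrm{Excess}(T)=(\mathrm{Invalid}(T)-\tau T)_+$.

**Theorem 5.5.** *Consider the log-loss and $\tau\le1/2$. For each statement below, there are a model class and an oblivious random adversary, with valid reference responses, such that the statement holds for every learner.*

1. *For $N=2^d$ with $d\le T$, we have $\mathbb E\,\mathrm{Regret}(T)\ge\log N$.*
2. *If $\tau T\ge1$ and $\mathbb E\,\mathrm{Regret}(T)\le R$, then $\mathbb E\,\mathrm{Excess}(T)\ge\sqrt{\tau T}/4-\tau R$.*
3. *Let $N=k^d$ with $k\ge2$ and $dk\le T$. If $\mathbb E\,\mathrm{Regret}(T)\le R:=dk/8$, then $\mathbb E\,\mathrm{Excess}(T)\ge d/8-9\tau R$.*

In part 3, $d\ge\log N/\log T$. So the regret in Theorem 5.1 is optimal up to logarithmic factors. So are both terms of its excess, apart from an allowance of order $\tau R$. This allowance reflects a real option: abstaining with a small extra probability $\theta$ adds about $\theta T$ to the regret and saves about $\tau\theta T$ invalid outputs.

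### 5.3 Other Instantiations

**Zero Tolerance.** When $\tau=0$, a single flag proves a model infeasible. The dual player can then run the halving algorithm (Littlestone, 1988) and penalize only the responses that lack majority support. Its multiplier becomes a function of the response, much as that of Nguyen and Cheng (2023) is a function of the state. A direct analysis removes the horizon entirely.

**Theorem 5.6.** *For the log-loss and $\tau=0$, there is an algorithm such that, with probability at least $1-\delta$, for all $T$ simultaneously,*
$$\mathrm{Regret}(T)\le3\log N,\qquad\mathrm{Invalid}(T)\le5\log_2N+\log(1/\delta).$$

**Bounded Losses.** With a different primal player, the reduction also covers bounded convex losses. The attainable rates are very different.

**Theorem 5.7.** *Let $L:[0,1]\to[0,1]$ be nonincreasing.*

1. *Suppose $L$ is convex, Assumption 3.1 holds, and $\sqrt{T\log(N/\delta)}\le R\le T$. There is an algorithm that, with probability at least $1-2\delta$, has $\mathrm{Regret}(T)=O(R)$ and*
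$$\mathrm{Invalid}(T)\le\tau T+\frac{2T\log(N/\delta)}R+\tilde O\big(1+\sqrt{\tau T}\big).$$
2. *Suppose $\tau=0$, $L(1)=0$, and $L(u)\ge1-Cu$ for all $u$, where $C\ge1$. Let $T=dn$ and $N=k^d$ with $8C\le k\le n$. There are a class and an oblivious random adversary for which*
$$\mathbb E\,\mathrm{Regret}(T)\le\frac T{2k}\quad\Longrightarrow\quad\mathbb E\,\mathrm{Invalid}(T)\ge\frac{dk}{40C^2}.$$

For $\tau=0$ and a loss such as $1-u$, the two parts show that the best product of regret and invalid outputs is $\tilde\Theta(T\log N)$ over their common range. Part 2 also applies, with $C=1$, to the capped log-loss $\min\{1,\log(1/u)\}$. With only $N=\sqrt T$ models, this cap forces one of the two quantities to be $\Omega(\sqrt T)$. Without the cap, Theorem 5.6 makes both $O(\log T)$.

## 6 Conclusion

We have determined, up to logarithmic factors, the cost of valid generation under the log-loss for finite, misspecified model classes. One verdict per round is enough to match the best feasible model in likelihood while nearly meeting its tolerance, even against an adaptive adversary. The proof combines a reduction from reset-free RL with a generator that abstains where its models disagree. Our algorithms take time linear in $N$ per round. Obtaining similar guarantees with an optimization oracle in place of enumeration remains open.

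## A Appendix

### A.1 Missing Proofs for Section 4

We start with a concentration bound that allows the scale to grow adaptively.

**Lemma A.1.** *Let $\eta_1\ge\eta_2\ge\dots>0$ be predictable, and let $X_t$ be adapted with $\mathbb E_te^{\eta_tX_t}\le1$. With probability at least $1-\delta$,*
$$\sum_{t=1}^TX_t\le\frac{\log(T/\delta)}{\eta_T}.$$

*Proof.* Let $U_t=\exp(\eta_t\sum_{s\le t}X_s)$. Then $\mathbb EU_1\le1$, and for $t\ge2$,
$$\mathbb E_tU_t\le U_{t-1}^{\eta_t/\eta_{t-1}}\le1+U_{t-1}.$$
Hence $\mathbb EU_T\le T$, and Markov's inequality gives the claim. ∎

#### A.1.1 Proof of Lemma 4.3

Write $\sigma'=(1+a)\sigma\le4$. Since $\iota,B_1\ge1$, we have $\gamma\le a/2$ and $\gamma\le1/10$. In particular $\lambda_t'\le2\lambda_t$, so $\lambda_t\le D_t$ holds by induction.

*Dual regret.* By (3),
$$\lambda_t'-\lambda_t=\frac{\gamma\lambda_t(I_t-\sigma')}{1+\gamma\sigma'}.$$
In a round where the ceiling doubles, $\lambda_t'-\lambda_{t+1}>D_t/2=(D_{t+1}-D_t)/2$. In every other round $\lambda_t'=\lambda_{t+1}$. Summing gives
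$$\sum_t(\lambda_t'-\lambda_t)\ge\lambda_{T+1}-\gamma+\frac{D-\gamma}2\ge\frac{D-3\gamma}2 .$$
Since $1\le1+\gamma\sigma'\le2$, it follows that
$$\sum_t\lambda_t(I_t-\sigma')\ge\frac D{2\gamma}-3. \tag{4}$$

For $0\le b\le a\le1$ we have $e^b-1\le b(1+a)$, and so $\mathbb E_te^{bI_t}\le\exp(b(1+a)c_t(p_t))$. Lemma A.1 with $\eta_t=a/D_t$ therefore gives, with probability at least $1-\delta$,
$$\sum_t\lambda_t\big(I_t-(1+a)c_t(p_t)\big)\le\frac{\iota D}a. \tag{5}$$
Subtracting (5) from (4),
$$-(1+a)R_d\ge D\Big(\frac1{2\gamma}-\frac\iota a\Big)-3=4B_1D-3 .$$
As $1\le1+a\le2$, we obtain $R_d\le3-2B_1D$.

*Invalid outputs.* Let $H=\mathrm{Invalid}(T)$. The ceiling doubles $\log_2(D/\gamma)$ times, and the multiplier is halved each time. Hence
$$D\ge\lambda_{T+1}=\gamma\cdot\frac\gamma D\cdot\frac{(1+\gamma)^H}{(1+\gamma\sigma')^T}.$$
Taking logarithms and using $\log(1+\gamma)\ge\gamma/(1+\gamma)$ gives
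$$H\le(1+\gamma)\Big(\sigma'T+\frac2\gamma\log\frac D\gamma\Big).$$
The claim follows from $(1+\gamma)(1+a)\le1+2a$ and $2(1+\gamma)\le3$. ∎

#### A.1.2 Proof of Theorem 4.2

With probability at least $1-2\delta$, the primal guarantee and Lemma 4.3 both hold. Then (2) and $D_T\le D$ give, for every $i\in\mathcal Q_\tau$,
$$-GT\le\sum_t\bar r_t(i)\le B_0+3-B_1D .$$
This proves the regret bound. Since $\mathcal Q_\tau$ is nonempty, it also gives $B_1D\le GT+B_0+3$.

By the choice of $a$, we have $a\sigma T\le\iota\sqrt{\sigma T}$ and $1/\gamma\le2\iota+2\sqrt{\sigma T}+8B_1$. Therefore
$$\frac D\gamma\le(GT+B_0+3)\big(2\iota+2\sqrt{\sigma T}+8\big),$$
so $\log(D/\gamma)=O(\ell)$. Substituting these estimates into the second part of Lemma 4.3, and using $\iota\le\ell$, completes the proof. ∎

### A.2 Missing Proofs for Section 5

#### A.2.1 Proof of Lemma 5.2

Let $\varphi(\rho)$ denote the left side, so that $\varphi(1)=2$. For $\rho>0$,
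$$\varphi'(\rho)=\beta\big[\rho^{\beta-1}-(1-\beta+\beta\rho)^{-2}\big].$$
This has the same sign as $h(\rho)=1-\beta+\beta\rho-\rho^{(1-\beta)/2}$. The function $h$ is convex, with $h(1)=0$ and $h'(1)=(3\beta-1)/2<0$. Hence $\varphi$ increases on $[0,1]$, and on $[1,\infty)$ it first decreases and then increases.

Let $\rho_0=(3/2)^{1/\beta}$. Since $(3/2)^v\ge v+1$ for real $v\ge4$, we have $1-\beta+\beta\rho_0\ge2$. Thus $\varphi(\rho_0)\le3/2+1/2=2$, and so $\varphi\le2$ on $[0,\rho_0]$.

For $\rho>\rho_0$, the second term of $\varphi$ is at most $1/2$. By concavity, the first term satisfies
$$\rho^\beta\le\frac32+\frac{3\beta}2\cdot\frac{\rho-\rho_0}{\rho_0}\le\frac32+\frac\rho{\rho_0}.\qquad∎$$

#### A.2.2 Proof of Lemma 5.3 and Theorem 5.1

Since $T\ge6$, we have $\beta\le1/4$. Also $(2/3)^{1/\beta}=e^{-\beta G}=1/T$. All weights are positive, so $p_t(y)=0$ only if every model gives $y$ probability zero. Write $\rho_{i,t}(y)=q_{i,t}(y)/p_t(y)$. For every $y\in\mathcal Y$,
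$$\sum_i\mu_t(i)\,\rho_{i,t}(y)^\beta=1. \tag{6}$$

*Step 1: the total weight in one round.* Let $A_t(i)=e^{\beta\bar r_t(i)}=\max\{\rho_{i,t}(y_t)^\beta,1/T\}$. By (6),
$$\sum_i\mu_t(i)A_t(i)\le1+\frac1T .$$
Let $\omega_t=\bar q_t(\hat y_t)/p_t(\hat y_t)$ if $\hat y_t\ne\bot$, and $\omega_t=0$ otherwise. Then $\mathbb E_t\omega_t\le1$. Averaging Lemma 5.2 over $\mu_t$ and using (6) gives
$$\sum_i\mu_t(i)F_t(i)\le1+\frac{\omega_t}T$$
when $I_t=1$. The same bound is trivial when $I_t=0$.

The numbers $\eta_t$, $\eta_t\lambda_t$ and $1-\eta_t(1+\lambda_t)$ are nonnegative and sum to one. We apply the weighted AM–GM inequality to $A_t(i)$, $F_t(i)$ and $1$, and obtain
$$\sum_i\mu_t(i)\,e^{\eta_t(Z_t(i)-Z_{t-1}(i))}=\sum_i\mu_t(i)A_t(i)^{\eta_t}F_t(i)^{\eta_t\lambda_t}\le1+\frac{1+\omega_t}T. \tag{7}$$

*Step 2: the scores.* Let $\Phi_t=\frac1N\sum_ie^{\eta_tZ_t(i)}$ and $\Phi_0=1$. Because $\eta_t$ is nonincreasing, Jensen's inequality gives
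$$\frac1N\sum_ie^{\eta_tZ_{t-1}(i)}\le\max\{1,\Phi_{t-1}\}.$$
The quantity $\Phi_t$ is the product of the left side here and the left side of (7). By induction,
$$\Phi_T\le\prod_{t=1}^T\Big(1+\frac{1+\omega_t}T\Big).$$
This product has expectation at most $(1+2/T)^T\le e^2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$Z_T(i)\le(1+D_T)\Big(2+\log\frac{2N}\delta\Big)\quad\text{for all }i. \tag{8}$$

*Step 3: from scores to invalidity.* For each $i$,
$$\mathbb E_t\frac1{F_t(i)}=1+\beta\sum_yp_t(y)c_t(y)\big(\rho_{i,t}(y)-1\big)\le e^{\beta(c_t(q_{i,t})-c_t(p_t))}.$$
Define
$$X_t(i)=\lambda_t\Big[-\log F_t(i)+\beta\big(c_t(p_t)-c_t(q_{i,t})\big)\Big].$$
Since $\eta_t\lambda_t\le1$, Jensen's inequality gives $\mathbb E_te^{\eta_tX_t(i)}\le1$. By Lemma A.1 and a union bound, with probability at least $1-\delta/2$,
$$\sum_tX_t(i)\le(1+D_T)\log\frac{2NT}\delta\quad\text{for all }i. \tag{9}$$

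The left sides of (8) and (9) sum to $\beta R_p(i)$. The right sides sum to at most $3(1+D_T)\log(2NT/\delta)$. Hence $R_p(i)\le B+BD_T$, which proves Lemma 5.3.

Theorem 4.2 now gives $\mathrm{Regret}(T)\le B+3$. For the bound on invalid outputs we may assume $\log N\le T$, since it is trivial otherwise. Then $\ell=O(\log(T/\delta))$, and Theorem 5.1 follows. ∎

#### A.2.3 Proof of Corollary 5.4

We use two standard martingale Chernoff bounds. Let $\xi_t\in[0,1]$ be adapted with conditional means $m_t$, and fix $b\in(0,1]$. Each of the following holds with probability at least $1-\delta$, for all horizons at once:
$$\sum_t\xi_t\le2\sum_tm_t+\log\frac1\delta,\qquad\sum_tm_t\le(1+b)\sum_t\xi_t+\frac2b\log\frac1\delta. \tag{10}$$
They follow from Ville's inequality for the supermartingales $\exp\sum_t(\xi_t-(e-1)m_t)$ and $\exp\sum_t((1-e^{-b})m_t-b\xi_t)$, together with $1-e^{-b}\ge b/(1+b)$.

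Run Algorithm 1 on $T\ge m$ samples with tolerance $\tau m/T$. In each round, query $\hat y_t$ with probability $m/T$ and draw the flag from $\mathrm{Bernoulli}(c(\hat y_t))$. If no query is made, set $I_t=0$. This is an instance of our protocol with $c_t=(m/T)c$, and its feasible models are exactly those with $c(q_i)\le\tau$. By (10), it makes at most $2m+\log(1/\delta)$ queries. Define
$$\tilde p_t=\Big(1-\frac1T\Big)p_t+\frac1{NT}\sum_iq_i,\qquad\hat p=\frac1T\sum_t\tilde p_t .$$

*Invalidity.* Theorem 5.1 gives $\sum_tI_t\le\tau m+\tilde O(\sqrt{\tau m}+\log N)$. The second bound in (10), with $b=(1+\tau m)^{-1/2}$, gives a bound of the same form on $\sum_tc_t(p_t)=\frac mT\sum_tc(p_t)$. Hence
$$c(\hat p)\le\tau+\tilde O\Big(\sqrt{\frac\tau m}+\frac{\log N}m\Big).$$
This is at most $\tau+\varepsilon_2$ for the stated $m$.

*Loss.* Let $q_{i^*}$ be the best feasible model. We may assume that its loss is finite. Put
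$$g_t=\max\Big\{\log\frac{q_{i^*}(y_t)}{\tilde p_t(y_t)},\,-G\Big\}\in[-G,\log(NT)].$$
We have $g_t\le\bar r_t(i^*)+2/T$, so Theorem 4.2 gives $\sum_tg_t\le B+5$.

Let $W=G+\log(NT)$. Apply the second bound in (10) to $(g_t+G)/W$, conditioning only on the rounds before $t$. By convexity of the loss,
$$T\big(\mathrm{Loss}(\hat p)-\mathrm{Loss}(q_{i^*})\big)\le\sum_t\mathbb E[g_t\mid\text{past}]\le2(B+5)+bGT+\frac{2W}b\log\frac1\delta .$$
With $b=\varepsilon_1/(2G)$, the right side is at most $\varepsilon_1T$ for some $T=\tilde O(\log N/\varepsilon_1^2+m)$. A union bound and a constant rescaling of $\delta$ complete the proof. ∎

#### A.2.4 Proof of Theorem 5.5

In all three parts, $\mathcal Y=\{0,1\}$ and the prompt is the round number.

*Part 1.* Take $c_t=0$ and one deterministic model for each binary string of length $d$. Let the first $d$ reference responses be uniform bits. Afterwards, all models and reference responses equal $0$. One model has loss zero, while the learner's expected loss is at least $d\log2$.

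*Part 2.* Let every model be uniform on $\{0,1\}$. Draw $y_t$ uniformly and set $c_t(y)=2\tau\,\mathbf 1[y\ne y_t]$. Every model is feasible, and any answer is flagged with probability $\tau$. From $-\log v\ge1-v$, the expected regret in round $t$, given $p_t$, is
$$-\tfrac12\log(2p_t(0))-\tfrac12\log(2p_t(1))\ge1-p_t(0)-p_t(1). \tag{11}$$
So the expected number of abstentions is at most $R$.

Let $\xi_t=I_t$ when the learner answers, and let $\xi_t$ be an independent $\mathrm{Bernoulli}(\tau)$ variable otherwise. Then $X=\sum_t\xi_t$ is $\mathrm{Binomial}(T,\tau)$. The difference $X-\mathrm{Invalid}(T)$ is nonnegative and has mean at most $\tau R$.

Berend and Kontorovich (2013) show that $\mathbb E|X-\tau T|\ge\sqrt{T\tau(1-\tau)/2}$ whenever $1/T\le\tau\le1-1/T$. Therefore
$$\mathbb E\,\mathrm{Excess}(T)\ge\tfrac12\,\mathbb E|X-\tau T|-\tau R\ge\frac{\sqrt{\tau T}}4-\tau R .$$

*Part 3.* Split the first $dk$ rounds into $d$ blocks of length $k$. The model indexed by $(j_1,\dots,j_d)\in[k]^d$ outputs $1$ before position $j_b$ of block $b$, and outputs $0$ in the rest of that block. Draw a hidden index $J$ uniformly. In these rounds, $y_t$ is the output of model $J$ and $c_t(y)=\mathbf 1[y\ne y_t]$. The remaining rounds are as in part 2. Model $J$ is feasible.

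Fix a block $b$. On the event $J_b\ge j$, the history before position $j$ carries no further information about $J_b$. Let $\pi_j$ be the probability that the learner outputs $1$ at position $j$, given this event. The expected number of flags in the block is at least $\frac1k\sum_j\pi_j$. The expected regret against $J$ in the block is at least
$$\sum_{j=1}^k\frac{k-j}k(1-\pi_j)\ge\frac{k-1}2-\sum_j\pi_j .$$

Let $R_1$ and $H_1$ be the expected regret against $J$ and the expected number of flags, summed over all blocks. Then $R_1+kH_1\ge d(k-1)/2\ge dk/4$.

The blocks and the remaining rounds each contribute nonnegative expected regret, so each contributes at most $R=dk/8$. Thus $H_1\ge d/8$. By (11), the remaining rounds produce at least $\tau(T-dk-R)=\tau T-9\tau R$ flags in expectation. Adding the two counts proves the claim. ∎

#### A.2.5 Proof of Theorem 5.6

*The algorithm.* Let $n=\log_2N$. Let $V_t$ be the set of models that gave positive probability to every earlier reference response and zero probability to every earlier flagged output. If $V_t$ is empty, abstain from then on.

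Otherwise, let $S_t$ be the set of responses to which more than half of $V_t$ give positive probability. Let $\bar q_t$ be the Bayesian mixture of all $N$ models, with a uniform prior updated on the reference responses. Put
$$u_t=\bar q_t(\mathcal Y\setminus S_t),\qquad U_t=\sum_{s\le t}u_s,\qquad f_t=\tfrac12e^{-U_t/(3n)}.$$
Use the generator
$$p_t(y)=\begin{cases}(1+u_t/2)\,\bar q_t(y)&\text{if }y\in S_t,\\ f_t\,\bar q_t(y)&\text{otherwise.}\end{cases}$$
Its mass is at most $(1-u_t)(1+u_t/2)+u_t/2\le1$.

*Regret.* Let $i\in\mathcal Q_0$ have finite loss. Almost surely it stays in $V_t$ throughout. Each round with $y_t\notin S_t$ removes at least half of $V_t$, so there are at most $n$ such rounds. Each of them has
$$\log\frac{\bar q_t(y_t)}{p_t(y_t)}\le\log2+\frac{U_T}{3n}.$$
In every other round this log-ratio is $-\log(1+u_t/2)\le-u_t/3$, and the values $u_t$ in these rounds sum to at least $U_T-n$. Hence
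$$\sum_t\log\frac{\bar q_t(y_t)}{p_t(y_t)}\le n\log2+\frac{U_T}3-\frac{U_T-n}3\le2\log N .$$
The Bayesian mixture satisfies $\prod_t\bar q_t(y_t)\ge\frac1N\prod_tq_{i,t}(y_t)$. The regret is therefore at most $3\log N$.

*Invalid outputs.* A flagged output in $S_t$ removes more than half of $V_t$, so there are at most $n+1$ of these. The conditional probabilities of an output in $\mathcal Y\setminus S_t$ sum to
$$\sum_tf_tu_t\le\frac12\int_0^\infty e^{-u/(3n)}\,du=\frac{3n}2 .$$
By (10), with probability at least $1-\delta$ there are at most $3n+\log(1/\delta)$ such outputs over all time. Since $n\ge1$, the total is at most $5n+\log(1/\delta)$. ∎

#### A.2.6 Proof of Theorem 5.7

*Part 1.* Take $G=1$ and $\zeta=\log(N/\delta)/R\le1$, and let $\kappa_t=\zeta\lambda_t$. The primal player keeps weights $w_t(i)$, initially $1/N$, whose normalization is $\mu_t$.

If $\kappa_t\ge1$, the player abstains and leaves the weights unchanged. Such a round contributes at most $1-\kappa_t\le0$ to $R_p(i)$. All sums below run over the remaining rounds.

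For a response $y$, set $p_t(y)=0$ if $\mu_t\{i:q_{i,t}(y)>0\}\le\kappa_t$. Otherwise, let $p_t(y)$ be the unique $v>0$ that satisfies
$$\sum_i\nu(i)=1,\qquad\text{where}\quad\nu(i)=\frac{\mu_t(i)}{1-\kappa_t+\kappa_tq_{i,t}(y)/v}. \tag{12}$$
The solution exists because the sum increases continuously from below one to above one as $v$ grows. Jensen's inequality gives $v\le\sum_i\mu_t(i)q_{i,t}(y)$, so $p_t$ is a generator.

Multiplying each $\nu(i)$ by its denominator and summing shows that $v=\sum_i\nu(i)q_{i,t}(y)$. Also $\mu_t\ge(1-\kappa_t)\nu$. By convexity of $L$,
$$\sum_i\mu_t(i)L(q_{i,t}(y))\ge(1-\kappa_t)L(p_t(y))\ge L(p_t(y))-\kappa_t .$$
This also holds when $p_t(y)=0$, since models of total weight at least $1-\kappa_t$ then have loss $L(0)$. Thus $\sum_i\mu_t(i)r_t(i)\le\kappa_t$.

Define $F_t(i)$ as in Algorithm 1, with $\kappa_t$ in place of $\beta$. By (12), its $\mu_t$-average is one. Update the weights by
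$$w_{t+1}(i)=w_t(i)\sqrt{e^{\zeta r_t(i)}F_t(i)}.$$
The values $r_t(i)$ lie in an interval of length one. By the Cauchy–Schwarz inequality and Hoeffding's lemma, the total weight grows by a factor of at most $\exp(\zeta\kappa_t/2+\zeta^2/16)$. Consequently, for every $i$,
$$\sum_t\big[\zeta r_t(i)+\log F_t(i)\big]\le2\log N+\zeta\sum_t\kappa_t+\frac{\zeta^2T}8 .$$

As in Step 3 of Appendix A.2.2, we have $\mathbb E_t[1/F_t(i)]\le\exp(\kappa_t(c_t(q_{i,t})-c_t(p_t)))$. Responses with $p_t(y)=0$ only reduce the left side. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $i$ satisfies
$$\sum_t\Big[-\log F_t(i)+\kappa_t\big(c_t(p_t)-c_t(q_{i,t})\big)\Big]\le\log\frac N\delta .$$
Adding the last two displays and dividing by $\zeta$ gives
$$R_p(i)\le\frac{3\log(N/\delta)}\zeta+\frac{\zeta T}8\le4R .$$
So the player is $(4R,1)$-good. Theorem 4.2 gives the result, once the term $O(\ell\sqrt{\zeta T})$ is bounded by $\zeta T+O(\ell^2)$.

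*Part 2.* Let $\mathcal Y=[k]$, and split time into $d$ blocks of length $n$. The model indexed by $(j_1,\dots,j_d)\in[k]^d$ outputs $j_b$ throughout block $b$. Draw a hidden index $J$ uniformly, and draw each $y_t$ independently and uniformly from $[k]$. In block $b$, set
$$c_t(y)=\theta\,\mathbf 1\big[y\notin\{J_b,y_t\}\big],\qquad\theta=\frac k{8Cn}\le1 .$$

Model $J$ is feasible, and its expected loss per round is $1-1/k$. The learner's expected loss, given $p_t$, is at least $1-Cp_t(\mathcal Y)/k$. So expected regret at most $T/(2k)$ forces the learner to answer at least $T/(2C)$ times in expectation.

Fix a block $b$ and the history before it. Let $n_j$ count the outputs equal to $j$ in this block. Let $\mathbb E_0$ refer to the process in which $c_t(y)=\theta\,\mathbf 1[y\ne y_t]$. The process with $J_b=j$ can be coupled to agree with this one until the latter flags an output equal to $j$. That event has probability at most $\theta\,\mathbb E_0n_j$. Hence
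$$\mathbb E[n_j\mid J_b=j]\le(1+n\theta)\,\mathbb E_0n_j .$$
Averaging over $j$ gives
$$\mathbb E\,n_{J_b}\le(1+n\theta)\frac nk\le\frac n{4C}.$$

In expectation, at least $T/(4C)$ answers therefore differ from the output of model $J$. Each is flagged with probability $\theta(1-1/k)\ge7\theta/8$. We conclude that
$$\mathbb E\,\mathrm{Invalid}(T)\ge\frac{7\theta}8\cdot\frac T{4C}=\frac{7dk}{256C^2}\ge\frac{dk}{40C^2}.\qquad∎$$
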